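\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\simplex}{\Delta_m}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\trans}{^{\mathsf T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hp}{\widehat p}
\newcommand{\hr}{\widehat r}
\newcommand{\tp}{\widetilde p}

\title{The Minimax Radius of Tangent-Centered Sinkhorn DRO\\ on a Finite Support:\\ Matching Bounds from Optimal Transport to KL}
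\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tangent-centered Sinkhorn ambiguity sets interpolate between transport balls and KL balls. We determine, up to universal constants, how large their radius must be to contain an unknown law on $m$ states with probability $1-\delta$, given $n$ samples. Put $L=\log(1/\delta)$ and assume $\delta\le1/10$ and $n\ge\max\{m,12L\}$. At every temperature $\gamma>0$, for the worst cost with entries in $[0,M]$ and the best data-dependent center, the radius has order
\[
\gamma\left[\frac{m+L\log m}{n}
+\sqrt{\frac mn}\log\Bigl(1+\frac{e^{M/\gamma}}{\sqrt{mn}}\Bigr)
+\sqrt{\frac Ln}\log\Bigl(1+e^{M/\gamma}\sqrt{\frac Ln}\Bigr)\right].
\]
No lower bound on the true probabilities is needed. The earlier finite-sample radius needed one, and was at least of order $\gamma m^2e^{2M/\gamma}/n$. At fixed confidence, the formula shows a third regime, of order $\gamma e^{M/\gamma}/n$, between the KL and transport regimes. We also find the optimal order when the center must be chosen without knowing the cost. In the worst case this restriction loses a factor of order $\log\log m$, and add-one smoothing can lose a factor of order $\log m$.
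\end{abstract}

\section{Introduction}

Distributionally robust optimization (DRO) bounds the true risk of all decisions at once whenever its ambiguity set contains the true law. The radius needed for containment therefore measures the statistical cost of the method. We study this radius for the tangent-centered sets that \citet{guo2026} introduced to remove the drift of the center in Sinkhorn DRO \citep{wang2025}.

Given a cost matrix $C$, a temperature $\gamma>0$ and laws $q,r$ on $m$ states, let $\Pi^{q,r}$ minimize $\langle C,\Pi\rangle+\gamma\sum_{j,i}\Pi_{ji}(\log\Pi_{ji}-1)$ over plans with row sums $q$ and column sums $r$. By \citet[Theorem~2.3]{guo2026}, the tangent-centered discrepancy from a strictly positive center $r$ is
\begin{equation}\label{eq:D}
D_\gamma^{\TC}(q\Vert r)=\gamma\KL(\Pi^{q,r}\Vert\Pi^{r,r})\ge\gamma\KL(q\Vert r).
\end{equation}
For costs in $[0,M]$, true probabilities at least $\underline p$ and an additively smoothed center, Theorem~5.2 of that paper gives a containment radius of order
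\begin{equation}\label{eq:old}
\gamma e^{2M/\gamma}\,\frac{m\log(m/\delta)}{n\underline p},
\end{equation}
provided $n$ is at least of order $m\log(m/\delta)/\underline p^2$. This radius grows at least quadratically in $m$ and diverges as $\gamma\downarrow0$. The loss could come from the proof, from the center, or from the discrepancy itself. We ask:
\begin{quote}
What is the smallest radius that any choice of center can achieve, as a function of support size, sample size, confidence and temperature?
\end{quote}

We answer this up to universal constants, in the worst case over bounded costs. The exponential cannot be removed. Its correct exponent, however, is $M/\gamma$, and it is \emph{added} to the support size. At fixed confidence the optimal radius has order
\begin{equation}\label{eq:additive}
\gamma\,\frac{m+e^{M/\gamma}}{n}
\qquad\text{when } n\ge m\text{ and } e^{M/\gamma}\le\sqrt{mn}.
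\end{equation}
At lower temperatures it crosses over to the transport rate $M\sqrt{m/n}$.

\paragraph{Contributions.}
The following results hold for $\delta\le1/10$ and $n\ge\max\{m,12\log(1/\delta)\}$.
\begin{enumerate}[leftmargin=1.45em,itemsep=2pt,topsep=3pt]
\item We prove a lower bound on the radius that applies to every data-dependent center. It uses only symmetric zero-diagonal costs with values in $\{0,M\}$.
\item For every cost in $[0,M]$, symmetric or not, we construct a center that attains this bound uniformly over the simplex (Theorem~\ref{thm:main}). When every state has a sufficiently large expected count, the empirical law is already optimal (Theorem~\ref{thm:interior}).
\item We determine the optimal radius for centers that do not depend on the cost (Theorem~\ref{thm:blind}). It can be larger by an unbounded factor. Hence no cost-independent smoothing rule is minimax optimal throughout the parameter range.
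\end{enumerate}

The results concern containment of the whole law on a known finite support. They do not identify the best radius for each individual cost.

\paragraph{Closest work.}
The plan-KL quantity \eqref{eq:D} goes back to \citet{amari2018}. Its use in DRO, the radius \eqref{eq:old}, and a chi-square limit at fixed $m$ and $\gamma$ are due to \citet{guo2026}; the limit follows the method of \citet{bigot2019}. For $M=0$ our problem is high-probability estimation in relative entropy, which \citet{mourtada2025} solved. We use his results, and the term $(m+L\log m)/n$ is his.

Other finite-sample results concern entropic transport values, potentials or densities. \citet{rigollet2022} obtain dimension-free $1/n$ bounds with unoptimized exponential constants. \citet{stromme2023} obtains a value error of order $\sqrt{m/n}$ on $m$ atoms, uniformly at low temperature; see also \citet{gonzalezsanz2026}. \citet{gonzalez2026} prove semi-discrete $1/n$ rates whose constants depend on the number of atoms, the smallest mass and the temperature. \citet{leung2026} find minimax rates, up to logarithms, for the value and the Hellinger loss with power costs on a cube. These results do not determine the radius for \eqref{eq:D}, in which the estimate enters the second argument of a relative entropy through both marginals.

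Several of our tools are adapted from earlier work. Minorizing the plan by a product measure underlies the strong concavity bound of \citet{rigollet2022}, and the second moment of the plan density is central in \citet{stromme2023}. We combine the two in a single weighted inequality, \eqref{eq:trace}, which produces the sum in \eqref{eq:additive}. We also use Maurey's sampling argument \citep{pisier1981}, localization \citep{bartlett2005}, and the device of adding the two relative entropies between optimal plans, as in \citet{ghosal2022}. The testing arguments for Theorem~\ref{thm:main} are standard \citep{tsybakov2009,han2015}.

\section{The minimax radius from KL to discrete OT}

\subsection{Setup}

Let $m\ge2$, let $\simplex$ be the probability simplex, and let $\simplex^\circ$ be its relative interior. We observe $n$ independent draws from $p\in\simplex$, with counts $N_j$ and empirical law $\hp$. A \emph{center} is a map $\hr$ from samples to $\simplex^\circ$. It may depend on $m,n,\delta,\gamma$ and $M$. Its containment radius for the cost $C$ is
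\begin{equation}\label{eq:radius}
\rho(\hr,C)=\inf\Bigl\{\rho\ge0:\ \sup_{p\in\simplex}
\Prob_p\bigl(D_\gamma^{\TC}(p\Vert\hr)>\rho\bigr)\le\delta\Bigr\}.
\end{equation}
With $C$ ranging over $[0,M]^{m\times m}$, define
\[
\rho^\star=\sup_C\inf_{\hr}\rho(\hr,C),
\qquad
\rho^{\mathrm{blind}}=\inf_{\hr}\sup_C\rho(\hr,C).
\]
The center may use the cost in the first quantity, but not in the second.

Throughout, $\gamma>0$ and $M\ge0$ are arbitrary, and
\begin{equation}\label{eq:standing}
0<\delta\le\tfrac1{10},\qquad L=\log(1/\delta),\qquad n\ge\max\{m,12L\}.
\end{equation}
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. Put
\[
\Lambda=e^{M/\gamma},\qquad \eps=\sqrt{m/n},\qquad \sigma=\sqrt{L/n},
\]
and define
\begin{equation}\label{eq:R}
R_0=\eps^2+\sigma^2+\eps\log\Bigl(1+\frac{\Lambda\eps}{m}\Bigr)+\sigma\log(1+\Lambda\sigma),
\qquad
R=R_0+\sigma^2\log m .
\end{equation}

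\subsection{Matching bounds at every temperature}

\begin{theorem}[Minimax radius]\label{thm:main}
Under \eqref{eq:standing}, $\rho^\star\asymp\gamma R$. The lower bound remains valid when $C$ is restricted to symmetric zero-diagonal matrices with entries in $\{0,M\}$.
\end{theorem}

At $\delta=1/10$ the terms involving $\sigma$ are dominated by the others, because $\log(1+\sqrt m\,x)\le\sqrt m\log(1+x)$. This gives the three regimes of Table~\ref{tab:regimes}. The KL rate holds for every cost down to the temperature $M/\log m$. In the middle regime the optimal radius does not depend on $m$.

\begin{table}[t]
\caption{Order of the minimax radius at $\delta=1/10$, under \eqref{eq:standing}.}
\label{tab:regimes}
\centering
\small
\begin{tabular}{@{}lll@{}}
\toprule
Regime & Temperature & Order of $\rho^\star$\\
\midrule
KL & $M/\gamma\le\log m$ & $\gamma m/n$\\[2pt]
Intermediate & $\log m\le M/\gamma\le\frac12\log(mn)$ & $\gamma e^{M/\gamma}/n$\\[2pt]
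Transport & $M/\gamma\ge\frac12\log(mn)$ & $\sqrt{m/n}\,\bigl[\gamma+M-\frac\gamma2\log(mn)\bigr]$\\
\bottomrule
\end{tabular}
\end{table}

The factor $\log m$ in $R$ is caused by rare states. It disappears on classes of the kind used for \eqref{eq:old}.

\begin{theorem}[Interior laws]\label{thm:interior}
Assume \eqref{eq:standing}, $0<\underline p\le1/(2m)$ and $n\underline p\ge8\log(2m/\delta)$. Restrict the supremum in \eqref{eq:radius} to laws with $\min_jp_j\ge\underline p$. Then $\rho^\star\asymp\rho^{\mathrm{blind}}\asymp\gamma R_0$. The upper bound is attained by $\hp$, replaced by the uniform law if some count is zero.
\end{theorem}

Since $R_0\lesssim(m+\Lambda L)/n$, this improves \eqref{eq:old} in the exponent, in the dependence on $m$ and $\underline p$, and in the required sample size.

\section{Lower bounds from block costs}

Partition the states into $k\ge2$ nonempty blocks. The associated \emph{block cost} is $0$ within blocks and $M$ between blocks. For these costs, an error in the mass of a union of blocks is expensive wherever the center is placed.

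\begin{proposition}[Block inequality]\label{prop:block}
Let $C$ be a block cost with $k$ blocks, and let $E$ be a nonempty proper union of blocks. For $q\in\simplex$, $r\in\simplex^\circ$ and $\tau=\abs{q(E)-r(E)}$,
\begin{equation}\label{eq:block}
D_\gamma^{\TC}(q\Vert r)\ge\frac{\gamma\tau}{2}
\log\Bigl(1+\frac{\Lambda\tau}{k\sqrt{r(E)}}\Bigr).
\end{equation}
\end{proposition}

With $m$ blocks, no center can avoid an error $\tau\gtrsim\eps$. With two blocks, no center can avoid $\tau\gtrsim\sigma$ at confidence $1-\delta$. These two choices give the two logarithmic terms of $R_0$. The next section shows that no other cost does worse.

\section{Hellinger geometry and an optimal center}

\subsection{Balanced potentials}

Let $K_{ji}=e^{-C_{ji}/\gamma}\in[\Lambda^{-1},1]$. For $q,r\in\simplex$, Sinkhorn scaling on the supports gives unique $\alpha,\beta\in\R_+^m$ with
\[
\Pi^{q,r}_{ji}=\alpha_jK_{ji}\beta_i,\qquad \norm\alpha_1=\norm\beta_1=:A.
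\]
The plan has mass one, so $1\le A\le\sqrt\Lambda$. Define, coordinatewise and on all states,
\begin{equation}\label{eq:potentials}
f^{q,r}=-\log(K\beta),\qquad g^{q,r}=-\log(K\trans\alpha).
\end{equation}
Then $\alpha=q\,e^{f^{q,r}}$ and $\beta=r\,e^{g^{q,r}}$, and both potentials take values in $[-\frac12\log\Lambda,\log\Lambda]$. For nonnegative arrays, write $H^2(x,y)=\sum(\sqrt x-\sqrt y)^2$.

\begin{lemma}[Plans control scalings]\label{lem:scaling}
Let $\Pi,\Pi'$ be optimal plans for any two pairs of marginals, and let $h=H^2(\Pi,\Pi')$. Their scalings and potentials satisfy
\begin{align}
\max\{H^2(\alpha,\alpha'),H^2(\beta,\beta')\}&\le4\Lambda h/A,\label{eq:scaling}\\
\max\{\norm{f-f'}_\infty,\norm{g-g'}_\infty\}&\le2\log(1+2\Lambda\sqrt h).\label{eq:sup}
\end{align}
\end{lemma}

Although the cost has no regularity, there are few potentials at coarse resolution.

\begin{lemma}[Coarse nets]\label{lem:net}
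For $s\ge\log(e+\Lambda/m)$, each of the sets $\{f^{q,r}:q,r\in\simplex\}$ and $\{g^{q,r}:q,r\in\simplex\}$ can be covered by $\mathcal N_s$ sup-norm balls of radius $6s$, where
\[
\log\mathcal N_s\lesssim me^{-s/2}+\log\Bigl(1+\frac{\log\Lambda}{s}\Bigr).
\]
\end{lemma}

\subsection{Compatible laws}

Given the sample, call $p'\in\simplex$ \emph{$\rho$-compatible} if $H^2(p',\hp)\le\rho$ and, for all $q,r\in\simplex$,
\begin{equation}\label{eq:compatible}
\max\Bigl\{\abs{(\hp-p')\trans(f^{q,r}-f^{p',p'})},\,
\abs{(\hp-p')\trans(g^{q,r}-g^{p',p'})}\Bigr\}
\le\frac{H^2(\Pi^{q,r},\Pi^{p',p'})}{128}+\rho .
\end{equation}
The following proposition is the main probabilistic estimate.

\begin{proposition}[The true law is compatible]\label{prop:sampling}
There is a universal $c_0$ such that, under \eqref{eq:standing}, for every $C\in[0,M]^{m\times m}$ and $p\in\simplex$, the law $p$ is $c_0R_0$-compatible with probability at least $1-\delta/2$.
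\end{proposition}

Its deterministic counterpart says that, among compatible laws, the discrepancy is marginal KL up to a small additive error.

\begin{proposition}[Reduction to KL]\label{prop:hull}
Let $S_\rho$ be the closed convex hull of the $\rho$-compatible laws. For $q\in S_\rho$ and $r\in S_\rho\cap\simplex^\circ$,
\[
\gamma^{-1}D_\gamma^{\TC}(q\Vert r)\le\KL(q\Vert r)+8\rho .
\]
\end{proposition}

It remains to choose a point of $S_\rho$ that is good in relative entropy. Let
\[
\tp^{(a)}_j=\frac{N_j+a}{n+ma},\qquad
a_0=\max\Bigl\{1,\frac{\log(8/\delta)}{m}\Bigr\}.
\]
The choice $a=a_0$ is the KL-optimal smoothing of \citet{mourtada2025}. The center that attains Theorem~\ref{thm:main} is its information projection,
\begin{equation}\label{eq:center}
\hr=\operatorname*{arg\,min}_{r\in S_{c_0R_0}}\KL\bigl(r\Vert\tp^{(a_0)}\bigr).
\end{equation}

\section{The price of ignoring the cost}

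The center \eqref{eq:center} depends on $C$, and some such dependence is necessary. Put
\[
\ell=\log(e+\Lambda\eps).
\]

\begin{theorem}[Cost-independent centers]\label{thm:blind}
Under \eqref{eq:standing},
\begin{equation}\label{eq:blind}
\rho^{\mathrm{blind}}\asymp\gamma\Bigl(R+\frac mn\log\ell\Bigr),
\end{equation}
and additive smoothing with $a=a_0/\ell$ attains this order. Smoothing with $a=a_0$ gives
\begin{equation}\label{eq:laplace}
\sup_C\rho\bigl(\tp^{(a_0)},C\bigr)\asymp\gamma\Bigl(R+\frac mn\,\ell\Bigr).
\end{equation}
\end{theorem}

The extra term comes from unobserved states. Giving them too little mass is penalized by marginal KL. Giving them too much is penalized by transport, if they turn out to be absent and far from the true support.

For an example, take $\delta=1/10$, $n=m^2$ and $\gamma=M/\log m$, with $M>0$ and $m$ large. Then $a_0=1$, $R\asymp1/m$ and $\ell\asymp\log m$, so
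\[
\rho^\star\asymp\frac{\gamma}{m},\qquad
\rho^{\mathrm{blind}}\asymp\frac{\gamma\log\log m}{m},\qquad
\sup_C\rho\bigl(\tp^{(1)},C\bigr)\asymp\frac{\gamma\log m}{m}.
\]
As $m\to\infty$, these are the largest orders that the ratios of \eqref{eq:blind} and \eqref{eq:laplace} to $\rho^\star$ can have. Indeed, $\ell\le(1+\log m)\log(e+\Lambda/m)$, and $\eps^2\log(e+\Lambda/m)\lesssim R$ by Lemma~\ref{lem:rates}.

\section{Limitations and conclusion}

Under \eqref{eq:standing}, the worst-case containment radius of tangent-centered sets is determined at every temperature, both with and without knowledge of the cost. In each case block costs are extremal up to constants.

We have not optimized the constants, so the results give the order of the radius and not a practical numerical calibration. The center \eqref{eq:center} is well defined, but we give no efficient algorithm for it; the centers in Theorems~\ref{thm:interior} and~\ref{thm:blind} are explicit. We do not treat $n<m$ or data-dependent radii. A particular cost, or a guarantee for one fixed loss, may allow a smaller radius.

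\begingroup
\small
\begin{thebibliography}{99}
\bibitem[Agrawal(2022)]{agrawal2022} R.~Agrawal. Finite-sample concentration of the empirical relative entropy around its mean. Preprint, 2022.
\bibitem[Amari et~al.(2018)]{amari2018} S.~Amari, R.~Karakida, and M.~Oizumi. Information geometry connecting Wasserstein distance and Kullback--Leibler divergence via the entropy-relaxed transportation problem. \emph{Information Geometry}, 1, 2018.
\bibitem[Bartlett et~al.(2005)]{bartlett2005} P.~Bartlett, O.~Bousquet, and S.~Mendelson. Local Rademacher complexities. \emph{Annals of Statistics}, 33, 2005.
\bibitem[Bigot et~al.(2019)]{bigot2019} J.~Bigot, E.~Cazelles, and N.~Papadakis. Central limit theorems for entropy-regularized optimal transport on finite spaces and statistical applications. \emph{Electronic Journal of Statistics}, 13, 2019.
\bibitem[Bousquet(2002)]{bousquet2002} O.~Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{Comptes Rendus Math\'ematique}, 334, 2002.
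\bibitem[Csisz\'ar(1975)]{csiszar1975} I.~Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Annals of Probability}, 3, 1975.
\bibitem[Ghosal and Nutz(2022)]{ghosal2022} P.~Ghosal and M.~Nutz. On the convergence rate of Sinkhorn's algorithm. arXiv:2212.06000.
\bibitem[Gonzalez and Mena(2026)]{gonzalez2026} T.~Gonzalez and G.~Mena. Statistical rates for entropic optimal transport in the discrete to subGaussian regime. arXiv:2609.26647.
\bibitem[Gonz\'alez-Sanz et~al.(2026)]{gonzalezsanz2026} A.~Gonz\'alez-Sanz, M.~Nutz, and A.~J. Stromme. Finite-sample bounds for regularized optimal transport. arXiv:2606.25947.
\bibitem[Guo(2026)]{guo2026} J.~Guo. Forward tangent-centered Sinkhorn DRO: Exact nominal recovery from optimal transport to KL. arXiv:2610.30144.
\bibitem[Han et~al.(2015)]{han2015} Y.~Han, J.~Jiao, and T.~Weissman. Minimax estimation of discrete distributions under $\ell_1$ loss. \emph{IEEE Transactions on Information Theory}, 61, 2015.
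\bibitem[Leung et~al.(2026)]{leung2026} P.~K. Leung, R.~Okada, and S.~L.-H. Wong. Minimax estimation in entropic optimal transport. arXiv:2612.36049.
\bibitem[Mourtada(2025)]{mourtada2025} J.~Mourtada. Estimation of discrete distributions in relative entropy, and the deviations of the missing mass. arXiv:2504.21787. Numbering follows the version of January 2026.
\bibitem[Pisier(1981)]{pisier1981} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
\bibitem[Rigollet and Stromme(2022)]{rigollet2022} P.~Rigollet and A.~J. Stromme. On the sample complexity of entropic optimal transport. arXiv:2206.13472.
\bibitem[Stromme(2023)]{stromme2023} A.~J. Stromme. Minimum intrinsic dimension scaling for entropic optimal transport. arXiv:2306.03398.
\bibitem[Tsybakov(2009)]{tsybakov2009} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
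\bibitem[Wang et~al.(2025)]{wang2025} J.~Wang, R.~Gao, and Y.~Xie. Sinkhorn distributionally robust optimization. \emph{Operations Research}, 2025.
\end{thebibliography}
\endgroup

\appendix

\section{Probabilistic and analytic preliminaries}\label{app:prelim}

The plans depend only on $C/\gamma$. We therefore work with $D=D_\gamma^{\TC}/\gamma$ in all proofs. For $y\in\R^m$, write
\[
\nu_n(y)=(\hp-p)\trans y,\qquad \norm y_{2,p}^2=\sum_jp_jy_j^2 .
\]
We use $H^2\le\KL$ for probability laws, and $\log(1+cx)\le c\log(1+x)$ for $c\ge1$, without comment.

\subsection{Quoted results}

\begin{enumerate}[label=(Q\arabic*),leftmargin=2.8em,itemsep=3pt]
\item\label{q:emp} For $t>0$, $\KL(\hp\Vert p)\le6(m+t)/n$ with probability at least $1-e^{-t}$. This follows from \citet{agrawal2022}; see \citet[Eq.~(13)]{mourtada2025}.

\item\label{q:upper} Let $n\ge12$, $e^{-n/6}<\eta<e^{-2}$ and $a=\max\{1,\log(1/\eta)/m\}$. With probability at least $1-4\eta$,
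$\KL(p\Vert\tp^{(a)})\lesssim[m+\log m\,\log(1/\eta)]/n$ \citep[Theorem~3]{mourtada2025}.

\item\label{q:lower} There is a universal $c>0$ with the following property. If $n\ge m\ge2$ and $e^{-n}<\eta<e^{-1}$, then for every estimator $\hr$ some $p$ satisfies
$\KL(p\Vert\hr)\ge c[m+\log m\,\log(1/\eta)]/n$ with probability at least $\eta$. This is Theorem~4 of \citet{mourtada2025} for $m\ge5000$, and follows from his Lemma~1 for smaller $m$.

\item\label{q:bousquet} Let all $y\in\mathcal Y\subset\R^m$ satisfy $\norm y_{2,p}\le s$ and $\norm y_\infty\le B$, and let $Z=\sup_{\mathcal Y}\abs{\nu_n(y)}$. For $t\ge1$, with probability at least $1-e^{-t}$,
$Z\lesssim\E Z+s\sqrt{t/n}+Bt/n$ \citep{bousquet2002}. For a single $y$ the term $\E Z$ may be omitted, by Bernstein's inequality.

\item\label{q:csiszar} Let $S\subset\simplex$ be nonempty, closed and convex, let $\tp\in\simplex^\circ$, and let $r$ minimize $\KL(\cdot\Vert\tp)$ on $S$. Then $\KL(q\Vert r)+\KL(r\Vert\tp)\le\KL(q\Vert\tp)$ for all $q\in S$ \citep{csiszar1975}.
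\end{enumerate}
Since $\log(8/\delta)<2L\le n/6$, we may take $\eta=\delta/8$ in \ref{q:upper}. Thus, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:kl-event}
\KL\bigl(p\Vert\tp^{(a_0)}\bigr)\lesssim R.
\end{equation}

\subsection{Elementary inequalities}

Put $b_0=\log(e+\Lambda/m)$ and $b_1=\log(e+\Lambda)$.

\begin{lemma}[Rate comparisons]\label{lem:rates}
For $h\in[0,2]$ and $\theta\in(0,1]$,
\[
b_0\eps^2+b_1\sigma^2\lesssim R_0,
\qquad
(b_0\eps+b_1\sigma)\sqrt h\lesssim\theta h+R_0/\theta .
\]
\end{lemma}

\begin{proof}
Let $(\tau,X)$ be $(\eps,\Lambda/m)$ or $(\sigma,\Lambda)$, and let $b=\log(e+X)$, so that $\tau\le1\le b$. We claim that
\[
\min\{\tau b,\tau^2b^2\}\lesssim\tau^2+\tau\log(1+X\tau)\le R_0 .
\]
If $X\le e$, then $\tau^2b^2\le4\tau^2$. If $X>e$ and $\tau\ge X^{-1/2}$, then $\log(1+X\tau)\ge\frac12\log X\gtrsim b$. If $X>e$ and $\tau<X^{-1/2}$, then $\tau b^2\lesssim\tau\sqrt X\le\min\{1,X\tau\}\lesssim\log(1+X\tau)$. This proves the claim.

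The first assertion follows from $\tau^2b\le\min\{\tau b,\tau^2b^2\}$. For the second, bound $\tau b\sqrt h$ by $\theta h+\tau^2b^2/\theta$ when $\tau b\le1$, and by $\sqrt2\,\tau b$ otherwise.
\end{proof}

\begin{lemma}[The Hellinger penalty]\label{lem:phi}
Let $\varphi(z)=(e^{z/2}-1)^2$. Both $\varphi$ and $x\mapsto\varphi(\sqrt x)$ are convex and increasing on $[0,\infty)$. For $t,\theta\in(0,1]$, $\lambda,\xi,x\ge0$ and $z\in\R$,
\begin{align}
\min\{1,t\varphi(z)\}&\le8t(\lambda e^{z/2}-1)^2+8\min\{1,(\lambda-1)^2\},\label{eq:remove}\\
\xi x&\le\theta t\varphi(x)+\frac4\theta\,\xi\log(1+\xi/t).\label{eq:young}
\end{align}
\end{lemma}

\begin{proof}
The first assertion follows from $\varphi(x)=\sum_{k\ge2}(1-2^{1-k})x^k/k!$. Inequality \eqref{eq:remove} is trivial if $\abs{\lambda-1}\ge1/2$. Otherwise it follows from
\[
\abs{e^{z/2}-1}\le2\abs{\lambda e^{z/2}-\lambda}\le2\abs{\lambda e^{z/2}-1}+2\abs{\lambda-1}.
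\]
For \eqref{eq:young}, note that $\varphi(x)\ge\frac x2(e^{x/2}-1)$. Hence $\xi x>\theta t\varphi(x)$ forces $x\le2\log(1+2\xi/(\theta t))\le\frac4\theta\log(1+\xi/t)$.
\end{proof}

\section{Proofs for the plan geometry}

\subsection{Proof of Proposition~\ref{prop:block}}

The cost is symmetric, so uniqueness gives $\Pi^{r,r}_{ji}=\alpha_jK_{ji}\alpha_i$. Every block $B$ satisfies $\alpha(B)^2=\Pi^{r,r}(B\times B)\le r(B)$. Suppose $E$ consists of $k_1$ blocks. By Cauchy--Schwarz, the mass $\pi=\Pi^{r,r}(E\times E^c)=\Pi^{r,r}(E^c\times E)$ obeys
\[
2\pi=\frac2\Lambda\,\alpha(E)\alpha(E^c)
\le\frac2\Lambda\sqrt{k_1r(E)}\sqrt{k-k_1}
\le\frac{k\sqrt{r(E)}}{\Lambda}.
\]
Apply $\KL(P\Vert Q)\ge\E_PF-\log\E_Qe^F$ to $F(j,i)=\pm\lambda(\one_E(j)-\one_E(i))$, with the sign of $q(E)-r(E)$. Under $\Pi^{q,r}$ the mean of $F$ is $\lambda\tau$. Under $\Pi^{r,r}$ the mean of $e^F$ is $1+2\pi(\cosh\lambda-1)$. Therefore
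\[
D(q\Vert r)\ge\sup_{\lambda\ge0}\{\lambda\tau-2\pi(\cosh\lambda-1)\}
=\int_0^\tau\operatorname{arsinh}\frac{s}{2\pi}\,ds
\ge\frac\tau2\log\Bigl(1+\frac\tau{2\pi}\Bigr).
\]
The last step uses the concavity of $\operatorname{arsinh}$ on $[0,\infty)$ and $\operatorname{arsinh}x\ge\log(1+x)$. \qed

\subsection{Proof of Lemma~\ref{lem:scaling}}

Since $K_{ji}\ge\Lambda^{-1}$, we have $H^2(\alpha\otimes\beta,\alpha'\otimes\beta')\le\Lambda h$. Merging entries cannot increase $H$. Passing to row sums and to total masses gives
\[
H(A\alpha,A'\alpha')\le\sqrt{\Lambda h},\qquad\abs{A-A'}\le\sqrt{\Lambda h}.
\]
Also $H(A'\alpha',A\alpha')=\abs{\sqrt{A'}-\sqrt A}\sqrt{A'}\le\abs{A-A'}$. The triangle inequality yields $\sqrt A\,H(\alpha,\alpha')\le2\sqrt{\Lambda h}$. Column sums give the same bound for $\beta$, which proves \eqref{eq:scaling}.

By Minkowski's inequality and $K_{ji}\le1$, we have $\sqrt{(K\beta')_j}\le\sqrt{(K\beta)_j}+H(\beta,\beta')$. Since $(K\beta)_j\ge A/\Lambda$ and $A\ge1$, this gives $e^{(f_j-f'_j)/2}\le1+2\Lambda\sqrt h$. Exchanging the two plans, and then rows and columns, proves \eqref{eq:sup}. \qed

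\subsection{Proof of Lemma~\ref{lem:net}}

We treat $f$; for $g$, transpose $K$. Write $f=-\log F-\log A$, where $F=K\psi$ and $\psi=\beta/A\in\simplex$. The assumption on $s$ gives $s\ge1$ and $e^{-s}/m\le\Lambda^{-1}\le F_j\le1$.

Put $\vartheta_l=e^l/m$. For each integer $l$ with $s\le l\le\log m$, we encode a set $B_l$ of rows such that
\begin{equation}\label{eq:sandwich}
\{j:F_j\ge4\vartheta_l\}\subseteq B_l\subseteq\{j:F_j\ge\vartheta_l\}.
\end{equation}
Draw $k=\lceil3l/\vartheta_l\rceil$ columns of $K$ independently according to $\psi$, and let $\widehat F$ be their average. The entries lie in $[0,1]$, so Chernoff's bounds give
\[
\Prob(\widehat F_j\ge2\vartheta_l)\le e^{-k\vartheta_l/3}\ \text{ if }F_j<\vartheta_l,
\qquad
\Prob(\widehat F_j<2\vartheta_l)\le e^{-k\vartheta_l/2}\ \text{ if }F_j\ge4\vartheta_l .
\]
Both probabilities are at most $e^{-l}$. For some draw, therefore, the set $\{\widehat F\ge2\vartheta_l\}$ satisfies \eqref{eq:sandwich} after the membership of at most $me^{-l}\le k$ rows is changed.

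Thus $B_l$ is specified by a multiset of $k$ columns and a set of at most $k$ rows. There are at most $\binom{m+k}{k}^2$ such pairs. Using $k\le4lme^{-l}$ and $m/k\le e^l$, the logarithm of this number is at most
\[
2k\log\bigl(e(1+m/k)\bigr)\lesssim l^2me^{-l}.
\]
Summing over $l\ge s$, the sequence $(B_l)$ has at most $\exp(cme^{-s/2})$ possible values, for a universal $c$.

This sequence locates each $F_j$. If $l$ is the largest index with $j\in B_l$, then $\vartheta_l\le F_j\le4e\vartheta_l$. If there is no such index, then $e^{-s}/m\le F_j\le4e^{s+1}/m$. In both cases the upper bound comes from \eqref{eq:sandwich} at the next level, or from $F_j\le1$ if that level exceeds $\log m$. So $\log F_j$ is determined to within $5s$. Finally, round $\log A\in[0,\frac12\log\Lambda]$ down to a multiple of $s$, for which there are at most $1+(\log\Lambda)/s$ choices. \qed

\subsection{Proof of Proposition~\ref{prop:hull}}

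We first change one marginal. Let $q,q',r\in\simplex$, and let $(f,g)$ and $(f',g')$ be the potentials of $(q,r)$ and $(q',r)$. The row conditionals $Q_j(i)=e^{f_j+g_i}K_{ji}r_i$ and $Q'_j(i)=e^{f'_j+g'_i}K_{ji}r_i$ are probability vectors for every $j$, by \eqref{eq:potentials}. The marginal constraints give
\begin{align*}
B:=\sum_jq_j\KL(Q_j\Vert Q_j')&=q\trans(f-f')+r\trans(g-g'),\\
0\le\sum_jq'_j\KL(Q'_j\Vert Q_j)&=(q')\trans(f'-f)+r\trans(g'-g).
\end{align*}
Adding the two lines shows that $0\le B\le(q-q')\trans(f-f')$. The KL chain rule, and the triangle inequality through the array $q_jQ'_j(i)$, now give
\begin{align}
\KL(\Pi^{q,r}\Vert\Pi^{q',r})&\le\KL(q\Vert q')+(q-q')\trans(f-f'),\label{eq:one-kl}\\
H(\Pi^{q,r},\Pi^{q',r})&\le H(q,q')+\sqrt{(q-q')\trans(f-f')}.\label{eq:one-h}
\end{align}
The same statements hold for a change of the column marginal, with $g$ in place of $f$.

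Let $d\le2$ be the supremum of $H^2(\Pi^{q,r},\Pi^{q',r'})$ over $q,r,q',r'\in S_\rho$, and put $\eta=d/128+\rho$. Take $q,q',r\in S_\rho$. For each compatible $p'$, two applications of \eqref{eq:compatible} give
\[
\abs{(\hp-p')\trans(f^{q,r}-f^{q',r})}\le2\eta .
\]
This inequality and $H^2(p',\hp)\le\rho$ are closed convex conditions on $p'$, so both hold for all $p'\in S_\rho$. Taking $p'=q$ and $p'=q'$ yields
\begin{equation}\label{eq:four-eta}
(q-q')\trans(f^{q,r}-f^{q',r})\le4\eta,\qquad H(q,q')\le2\sqrt\rho .
\end{equation}
By \eqref{eq:one-h}, changing the row marginal within $S_\rho$ moves the plan by at most $4\sqrt\eta$ in $H$. The same holds for the column marginal. Hence $d\le64\eta=d/2+64\rho$, so $d\le128\rho$ and $\eta\le2\rho$. Now combine \eqref{eq:one-kl} and \eqref{eq:four-eta} with $q'=r$. \qed

\section{Proof of the sampling estimate}

We prove Proposition~\ref{prop:sampling}. Fix $p$, and let $\Pi,\alpha,\beta,A,f,g$ refer to the pair $(p,p)$. All sums over states in this section run over the support of $p$, which almost surely contains that of $\hp$. Fix also $\theta\in(0,1]$, to be chosen at the end; hidden constants do not depend on it. Since $\log(16/\delta)\le3L$, \ref{q:emp} gives
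\begin{equation}\label{eq:hell-event}
H^2(\hp,p)\lesssim\eps^2+\sigma^2
\end{equation}
outside an event of probability $\delta/16$.

\subsection{A weighted second moment}

Put $w_{ji}=e^{f_j+g_i}K_{ji}$, so that $\Pi_{ji}=p_jp_iw_{ji}$. The operators
\[
(Py)_j=\sum_iw_{ji}p_iy_i,\qquad(P^*x)_i=\sum_jw_{ji}p_jx_j
\]
are conditional expectations under $\Pi$. They are therefore contractions for $\norm\cdot_{2,p}$ and $\norm\cdot_\infty$. Define
\[
t_j=Ae^{f_j}/\Lambda,\qquad t'_i=Ae^{g_i}/\Lambda .
\]
Here $t_j$ is the fraction of row $j$ that belongs to the rank-one part $\Lambda^{-1}\alpha\otimes\beta$ of the plan, and $t_i'$ is the corresponding fraction of column $i$. Both lie in $[\Lambda^{-1},1]$. Since $K_{ji}\le1$,
\begin{equation}\label{eq:trace}
\sum_{j,i}p_jp_i\frac{w_{ji}^2}{t_j}
=\frac\Lambda A\sum_{j,i}\Pi_{ji}K_{ji}e^{g_i}
\le\frac\Lambda A\sum_i\beta_i=\Lambda .
\end{equation}
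The same bound holds with $t_i'$ in place of $t_j$.

\subsection{Decomposing a change of potential}

Take arbitrary $q,r\in\simplex$, and set
\[
u=f^{q,r}-f,\qquad v=g^{q,r}-g,\qquad h=H^2(\Pi^{q,r},\Pi).
\]
None of the events constructed below will depend on $(q,r)$. Define thresholds and truncated positive parts by
\begin{align*}
\omega_j&=2\log(1+t_j^{-1/2}),& x_j&=\min\{u_j^+,\omega_j\},\\
\omega'_i&=2\log(1+(t'_i)^{-1/2}),& y_i&=\min\{v_i^+,\omega'_i\}.
\end{align*}
Then $t_j\varphi(\omega_j)=t'_i\varphi(\omega'_i)=1$ and $\omega_j,\omega_i'\le2b_1$. We claim that
\begin{equation}\label{eq:energy}
\sum_jp_jt_j\varphi(x_j)+\sum_ip_it'_i\varphi(y_i)
+\sum_{j,i}\Pi_{ji}\min\{1,(u_j+v_i)^2\}\lesssim h .
\end{equation}

To prove this, let $\lambda_j=\sqrt{q_j/p_j}$ and $\mu_i=\sqrt{r_i/p_i}$. Passing to marginals shows that $\norm{\lambda-\one}_{2,p}^2\le h$ and $\norm{\mu-\one}_{2,p}^2\le h$. Since $p_jt_j=A\alpha_j/\Lambda$, inequality \eqref{eq:scaling} gives
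\[
\sum_jp_jt_j(\lambda_je^{u_j/2}-1)^2\le4h .
\]
As $t_j\varphi(x_j)\le\min\{1,t_j\varphi(u_j)\}$, inequality \eqref{eq:remove} bounds the first sum in \eqref{eq:energy}. The second sum is treated in the same way. For the third, the definition of $h$ gives
$\sum_{j,i}\Pi_{ji}(\lambda_j\mu_ie^{(u_j+v_i)/2}-1)^2\le h$.
Apply \eqref{eq:remove} with $t=1$, together with
\[
\min\{1,(\lambda_j\mu_i-1)^2\}\le8(\lambda_j-1)^2+2(\mu_i-1)^2,
\qquad
\min\{1,z^2\}\le9\min\{1,\varphi(z)\}.
\]
This proves \eqref{eq:energy}.

Next let $(J,I,J')$ have law $W(j,i,j')=p_jw_{ji}\,p_i\,w_{j'i}p_{j'}$. Both $(J,I)$ and $(J',I)$ have law $\Pi$. For a function $\zeta$ of the triple, write $\overline\zeta_j=\E_W[\zeta\mid J=j]$. With
\[
z=u_J-x_{J'}+y_I,
\]
we have the exact decomposition
\begin{equation}\label{eq:decomp}
u=PP^*x-Py+\overline z .
\end{equation}
The events $\{u_{J'}>\omega_{J'}\}$ and $\{v_I>\omega'_I\}$ have $W$-probability $\lesssim h$, by the first two sums in \eqref{eq:energy}. Outside these events,
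\[
\abs z=\abs{(u_J+v_I)+(-v_I)^+-u_{J'}^+}\le\abs{u_J+v_I}+\abs{u_{J'}+v_I}.
\]
The third sum in \eqref{eq:energy} therefore gives
\begin{equation}\label{eq:z-energy}
\E_W\min\{1,z^2\}\lesssim h .
\end{equation}

\subsection{The averaged terms}

Let $\Psi(x)=\sum_jp_jt_j\varphi(x_j)$ and $\varrho=R_0/\theta^2$, and define
\[
\mathcal X=\{x:0\le x\le\omega,\ \Psi(x)\le\varrho\},
\qquad
Z=\sup_{x\in\mathcal X}\abs{\nu_n(PP^*x)} .
\]
We have $\nu_n(PP^*x)=\sum_jp_jx_j\xi_j$, where $\xi_j=\nu_n(Pw_{j\cdot})$. The vectors $Pw_{j\cdot}$ are nonnegative and $\sum_jp_jPw_{j\cdot}=\one$. Hence
\[
\E\sum_jp_j\abs{\xi_j}\le\E\norm{\hp-p}_1\le\eps .
\]
Moreover $\E\xi_j^2\le\norm{Pw_{j\cdot}}_{2,p}^2/n\le\norm{w_{j\cdot}}_{2,p}^2/n$, so \eqref{eq:trace} gives $\E\sum_jp_j\xi_j^2/t_j\le\Lambda/n$. The function $(a,b)\mapsto a\log(1+b/a)$ is jointly concave and nondecreasing in each variable. By Jensen's inequality,
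\[
\E\sum_jp_j\abs{\xi_j}\log\Bigl(1+\frac{\abs{\xi_j}}{t_j}\Bigr)
\le\eps\log\Bigl(1+\frac{\Lambda}{n\eps}\Bigr)
=\eps\log\Bigl(1+\frac{\Lambda\eps}{m}\Bigr)\le R_0 .
\]
Applying \eqref{eq:young} in each coordinate yields $\E Z\le\theta\varrho+4R_0/\theta=5\theta\varrho$.

We now bound the deviation terms in \ref{q:bousquet}. For $x\in\mathcal X$, the convexity of $\varphi(\sqrt{\cdot})$ and the bound $t_j\ge\Lambda^{-1}$ give $\Lambda^{-1}\varphi(\norm x_{2,p})\le\Psi(x)\le\varrho$. Using \eqref{eq:young} with $t=\Lambda^{-1}$ and $\xi=\sigma$,
\[
\sigma\norm{PP^*x}_{2,p}\le\sigma\norm x_{2,p}
\le\theta\varrho+\frac4\theta\,\sigma\log(1+\Lambda\sigma)\le5\theta\varrho .
\]
Also $\sigma^2\norm{PP^*x}_\infty\le2b_1\sigma^2\lesssim R_0\le\theta\varrho$, by Lemma~\ref{lem:rates}. Thus $Z\lesssim\theta\varrho$ outside an event of probability $\delta/16$.

If $0\le x\le\omega$ and $\Psi(x)>\varrho$, convexity and $\Psi(0)=0$ show that $\varrho x/\Psi(x)\in\mathcal X$. So $\abs{\nu_n(PP^*x)}\le Z\max\{1,\Psi(x)/\varrho\}$ for all $0\le x\le\omega$.

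The same argument applies to $\nu_n(Py)$, with $t',\omega'$ in place of $t,\omega$ and with $\xi_i=\nu_n(w_{\cdot i})$. By \eqref{eq:energy}, outside an event of probability $2\delta/16$ and for all $(q,r)$,
\begin{equation}\label{eq:linear}
\abs{\nu_n(PP^*x)}+\abs{\nu_n(Py)}\lesssim\theta h+R_0/\theta .
\end{equation}

\subsection{The residual}

Let $s_k=2^kb_0$, and let $k_*$ be the least integer with $s_{k_*}\ge b_1$. Then $s_{k_*}\le2b_1$. For $0\le k<k_*$, replace $f^{q,r}$ and $g^{q,r}$ in the definition of $z$ by the centers of covering balls from Lemma~\ref{lem:net} at scale $s_k$, and call the result $z_k$. Truncation is $1$-Lipschitz, so $\norm{z_k-z}_\infty\le18s_k$. Define
\[
\zeta_k=z_k\one\{\abs{z_k}>19s_k\}\quad(k<k_*),\qquad\zeta_{k_*}=0 .
\]
Each $\zeta_k$ vanishes where $\abs z\le1$, and $\norm{z-\zeta_k}_\infty\le37s_k$. For $k=k_*$ the latter bound follows from $\norm z_\infty\le\frac92\log\Lambda$. Hence $\abs{z-\zeta_k}\le37s_k\min\{1,\abs z\}$. By \eqref{eq:z-energy} and Jensen's inequality,
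\begin{equation}\label{eq:links}
\norm{\overline z-\overline\zeta_k}_{2,p}\lesssim s_k\sqrt h,
\qquad
\norm{\overline z-\overline\zeta_k}_\infty\lesssim s_k
\qquad(0\le k\le k_*).
\end{equation}
We use the expansion $\overline z=(\overline z-\overline\zeta_0)+\sum_{k<k_*}(\overline\zeta_k-\overline\zeta_{k+1})$.

For any vector $\chi$, the identity $\hp_j-p_j=2\sqrt{p_j}(\sqrt{\hp_j}-\sqrt{p_j})+(\sqrt{\hp_j}-\sqrt{p_j})^2$ gives
\[
\abs{\nu_n(\chi)}\le2H(\hp,p)\norm\chi_{2,p}+H^2(\hp,p)\norm\chi_\infty .
\]
On the event \eqref{eq:hell-event}, the first term of the expansion therefore satisfies
\begin{equation}\label{eq:first-link}
\abs{\nu_n(\overline z-\overline\zeta_0)}\lesssim b_0(\eps+\sigma)\sqrt h+b_0(\eps^2+\sigma^2).
\end{equation}

As $(q,r)$ varies, $\overline\zeta_k-\overline\zeta_{k+1}$ ranges over a deterministic finite set. By Lemma~\ref{lem:net}, the logarithm of its size is $\lesssim me^{-s_k/2}+k_*-k$. Put $d_k=me^{-s_k/2}+k_*-k+L$. Apply Bernstein's inequality to every member of this set, each with its own norms, and allow total failure probability $2^{k-k_*}\delta/16$ at level $k$. By \eqref{eq:links}, outside an event of probability $\delta/16$ and for all $k$ and $(q,r)$,
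\[
\abs{\nu_n(\overline\zeta_k-\overline\zeta_{k+1})}\lesssim s_k\sqrt{hd_k/n}+s_kd_k/n .
\]
The scales are dyadic and lie in $[1,2b_1]$, and $L\ge1$. Therefore
\[
\sum_{k<k_*}s_k\sqrt{d_k}\lesssim\sqrt m+b_1\sqrt L,
\qquad
\sum_{k<k_*}s_kd_k\lesssim m+b_1L .
\]
Adding \eqref{eq:first-link} and using Lemma~\ref{lem:rates}, we obtain
\begin{equation}\label{eq:residual}
\abs{\nu_n(\overline z)}\lesssim(b_0\eps+b_1\sigma)\sqrt h+b_0\eps^2+b_1\sigma^2
\lesssim\theta h+R_0/\theta .
\end{equation}

\subsection{Conclusion of the proof}

By \eqref{eq:decomp}, \eqref{eq:linear} and \eqref{eq:residual}, we have $\abs{\nu_n(u)}\le c(\theta h+R_0/\theta)$ for all $(q,r)$, with a universal $c\ge1$. Transposing $K$ gives the same bound for $\nu_n(v)$. Including \eqref{eq:hell-event}, the total failure probability is at most $7\delta/16$. Take $\theta=1/(128c)$. Then \eqref{eq:compatible} holds for $p'=p$ with $\rho=c_0R_0$, and \eqref{eq:hell-event} gives $H^2(p,\hp)\le c_0R_0$, for a large enough universal $c_0$. \qed

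\section{Proofs of the minimax theorems}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Upper bound.}
The potentials are uniformly bounded, so every law close enough to $\hp$ is $c_0R_0$-compatible. In particular $S=S_{c_0R_0}$ meets $\simplex^\circ$. By \ref{q:csiszar}, the center \eqref{eq:center} satisfies
\[
\KL(q\Vert\hr)\le\KL\bigl(q\Vert\tp^{(a_0)}\bigr)<\infty\qquad(q\in S).
\]
It follows that $\hr\in\simplex^\circ$. With probability at least $1-\delta$, both $p\in S$ and \eqref{eq:kl-event} hold. Proposition~\ref{prop:hull} then gives $D(p\Vert\hr)\le\KL(p\Vert\tp^{(a_0)})+8c_0R_0\lesssim R$.

\paragraph{Lower bound.}
It suffices to obtain each term of $R$ separately. In each case the cost is fixed first, and $\hr$ is then an arbitrary center.

\emph{Marginal terms.} For any cost, \eqref{eq:D} and \ref{q:lower} with $\eta=2\delta$ give a law under which $D(p\Vert\hr)\gtrsim\eps^2+\sigma^2+\sigma^2\log m$ with probability greater than $\delta$.

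\emph{Two blocks.} Let $E$ contain $\lfloor m/2\rfloor$ states, and use the blocks $E$ and $E^c$. Let $p^\pm$ be uniform within each block, with $p^\pm(E)=\frac12\pm\frac\sigma8$. Then $n\KL(p^+\Vert p^-)\le n\sigma^2/4=L/4$. By the Bretagnolle--Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-L/4}$. Apply this to the test $\hr(E)\ge\frac12$. Under one of the two laws,
\begin{equation}\label{eq:two-point}
\abs{p(E)-\hr(E)}\ge\sigma/8
\end{equation}
with probability at least $\frac14\delta^{1/4}>\delta$. On this event, \eqref{eq:block} gives $D(p\Vert\hr)\gtrsim\sigma\log(1+\Lambda\sigma)$.

\emph{Singleton blocks.} Use $m$ blocks, and form $\lfloor m/2\rfloor$ disjoint pairs of states. Give the states of each pair the masses $(1\pm\eps/4)/m$, with independent uniformly random orientations. A leftover state has mass $1/m$. Two laws that differ in one orientation have relative entropy at most $\eps^2/(3m)=1/(3n)$. By Pinsker's inequality their $n$-fold products are within total variation $1/2$. Hence any guess of a given orientation is wrong with probability at least $1/4$.

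Guess each orientation by comparing the two masses under $\hr$. The fraction of wrong guesses has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/8$. Each wrong guess contributes at least $\eps/(2m)$ to $\norm{p-\hr}_1$, and $\lfloor m/2\rfloor\ge m/3$. Thus, for some fixed orientations,
\begin{equation}\label{eq:assouad}
\tfrac12\norm{p-\hr}_1\ge\eps/96
\end{equation}
with probability at least $1/8>\delta$. On this event, \eqref{eq:block} with $E=\{j:p_j>\hr_j\}$ gives $D(p\Vert\hr)\gtrsim\eps\log(1+\Lambda\eps/m)$. \qed

\subsection{Proof of Theorem~\ref{thm:interior}}

Write $\KL(p\Vert r)=\sum_j\mathrm{kl}(p_j,r_j)$, where $\mathrm{kl}(x,y)=x\log(x/y)-x+y\ge0$. We have
\begin{equation}\label{eq:kl-hell}
\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y}\le9(\sqrt x-\sqrt y)^2
\qquad\text{if }y>0\text{ and }y\ge x/4 .
\end{equation}
By Chernoff's bound, $\hp_j\ge p_j/2$ for all $j$, except with probability at most $me^{-n\underline p/8}\le\delta/2$. The law $\hp$ is always compatible. Propositions~\ref{prop:sampling} and~\ref{prop:hull} therefore give, with probability at least $1-\delta$,
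\[
D(p\Vert\hp)\le9H^2(p,\hp)+8c_0R_0\le17c_0R_0 .
\]

The laws used for \eqref{eq:two-point} and \eqref{eq:assouad} have all masses at least $1/(2m)$, so they belong to the restricted class. They give the two logarithmic terms of $R_0$ as before. By \eqref{eq:D} and Pinsker's inequality they also give the terms $\sigma^2$ and $\eps^2$. Finally, $\rho^\star\le\rho^{\mathrm{blind}}$. \qed

\subsection{Proof of Theorem~\ref{thm:blind}}

\paragraph{Upper bounds.}
Let $1\le\kappa\le\ell$, $r=\tp^{(a_0/\kappa)}$ and $\tp=\tp^{(a_0)}$. We show that, for every cost and with probability at least $1-\delta$,
\begin{equation}\label{eq:kappa}
D(p\Vert r)\lesssim R+\eps^2(\ell/\kappa+\log\kappa).
\end{equation}
The choices $\kappa=\ell$ and $\kappa=1$ then give the two upper bounds. We work on the event where $p$ is $c_0R_0$-compatible and \eqref{eq:hell-event} and \eqref{eq:kl-event} hold. It has probability at least $1-\delta$, because \eqref{eq:hell-event} was already counted in the proof of Proposition~\ref{prop:sampling}.

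First we check that $r$ is compatible. Since $ma_0\le m+2L$,
\[
H^2(r,\hp)\le\norm{r-\hp}_1\le\frac{2ma_0}{n\kappa}\le\frac{4(\eps^2+\sigma^2)}{\kappa}.
\]
For $h\in[0,2]$, the quantity $\log(1+2\Lambda\sqrt h)$ is at most $\ell+2\sqrt h/\eps$, and it is also $\lesssim b_1$. By \eqref{eq:sup}, the left side of \eqref{eq:compatible} for the candidate law $r$ is thus
\[
\lesssim\eps^2\ell/\kappa+\eps\sqrt h+b_1\sigma^2,
\]
where $h$ is the squared Hellinger distance on its right side. By Lemma~\ref{lem:rates} and the arithmetic--geometric mean inequality, $r$ and $p$ are both $\rho$-compatible for some $\rho\lesssim R_0+\eps^2\ell/\kappa$.

It remains to bound $\KL(p\Vert r)$. If $r_j\ge p_j/4$, use \eqref{eq:kl-hell}. Otherwise $p_j\le4(\sqrt{p_j}-\sqrt{r_j})^2$, and the inequality $r_j\ge\tp_j/\kappa$ gives
\[
\mathrm{kl}(p_j,r_j)\le p_j\log(p_j/r_j)\le\mathrm{kl}(p_j,\tp_j)+p_j\log(e\kappa).
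\]
Summing over $j$,
\[
\KL(p\Vert r)\le\KL(p\Vert\tp)+9\log(e\kappa)H^2(p,r)\lesssim R+(\eps^2+\sigma^2)\log\kappa .
\]
Since $\sigma^2\log\kappa\le b_1\sigma^2\lesssim R_0$, Proposition~\ref{prop:hull} proves \eqref{eq:kappa}.

\paragraph{Lower bound in \eqref{eq:laplace}.}
The term $R$ comes from Theorem~\ref{thm:main}. Let $p$ be the point mass at state $1$, and use the blocks $\{1\}$ and $E=\{2,\dots,m\}$. Then $\tp(E)\ge(m-1)/(n+m)\ge\eps^2/4$ almost surely. By \eqref{eq:block},
\[
D(p\Vert\tp)\ge\frac{\eps^2}{8}\log\Bigl(1+\frac{\Lambda\eps}{4}\Bigr)\ge\frac{\eps^2(\ell-1)}{32}.
\]
This suffices because $\eps^2\le R$.

\paragraph{Lower bound in \eqref{eq:blind}.}
Again $R$ comes from Theorem~\ref{thm:main}. If $\ell$ is bounded by a universal constant, then $\eps^2\log\ell\lesssim R$. If $m=2$, then $\eps^2\log\ell\le b_1\sigma^2\lesssim R$. We may therefore assume that $m\ge3$ and that $\ell$ exceeds a large universal constant.

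Fix a center $\hr$. Form $k=\lfloor(m-1)/2\rfloor\ge m/4$ disjoint pairs among the states $2,\dots,m$. In each pair, independently and uniformly, choose one state to be \emph{present}, with mass $1/n$. The other state is \emph{absent}, with mass zero. State $1$ receives all the remaining mass. Let $E$ be the set of absent states, and use the block cost with blocks $E$ and $E^c$. The center sees neither $E$ nor the cost.

Put $t=1/(n\sqrt\ell)$. Call a pair \emph{bad} if neither of its states is observed and one of the following holds:
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=3pt]
\item both of its states have $\hr$-mass less than $t$;
\item its absent state has $\hr$-mass at least $t$.
\end{enumerate}
A pair is unobserved with probability $(1-1/n)^n\ge0.36$, since \eqref{eq:standing} forces $n\ge28$. Given the sample, the absent state of an unobserved pair is uniform among its two states. Such a pair is therefore bad with conditional probability at least $1/2$. The expected fraction of bad pairs is at least $0.18$, so with probability at least $0.13$ there are at least $k/20$ bad pairs. By averaging, this holds for some fixed choice of $p$ and $C$. On this event, at least $k/40$ bad pairs are of the same type.

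If they are of type (i), their present states give
\[
D(p\Vert\hr)\ge\sum_j\mathrm{kl}(p_j,\hr_j)
\ge\frac{k}{40n}\Bigl(\frac12\log\ell-1\Bigr)\gtrsim\eps^2\log\ell .
\]
If they are of type (ii), then $p(E)=0$ and $\hr(E)\ge\eps^2/(160\sqrt\ell)$. Since $\Lambda\eps=e^\ell-e$, inequality \eqref{eq:block} gives
\[
D(p\Vert\hr)\ge\frac{\eps^2}{320\sqrt\ell}
\log\Bigl(1+\frac{e^\ell-e}{26\,\ell^{1/4}}\Bigr)
\gtrsim\eps^2\sqrt\ell\ge\eps^2\log\ell .
\]
Thus $D(p\Vert\hr)\gtrsim\eps^2\log\ell$ with probability at least $0.13>\delta$. \qed

\end{document}
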